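# A Short Convergence Proof for an Inexact Smoothing Method for Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elementary, self-contained proof is given of the convergence of the inexact smoothing method of Chi, Wan and Chen under the Cartesian mixed $P_0$-property. It rests on the fact that, away from the origin, the smoothed square root depends smoothly on its argument and on the modulus of one complex polynomial. Every accumulation point is shown to be a solution if the line-search coefficients are bounded away from zero, or if their sum diverges and the level sets are bounded. Convergence to such a point is quadratic if the derivative of the data is locally Lipschitz and all generalized Jacobians at the point are nonsingular. The original statement also admits summable coefficients, at one endpoint of its parameter range. We show that it is false for every such choice.

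**Key–Words:** Second-order cone complementarity problem, Smoothing Newton method, Inexact Newton step, Global convergence, Local quadratic convergence

## 1 Introduction

Let $F:R^{2n+l}\to R^{n+l}$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $(x,s,p)\in R^n\times R^n\times R^l$ with

$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(x,s,p)=0. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$, $n=n_1+\cdots+n_m$, and

$$K^d=\{(v_0,v_1)\in R\times R^{d-1}: v_0\ge\|v_1\|\}.$$

All vector norms are Euclidean. Nonlinear complementarity problems and the optimality conditions of second-order cone programs can be written in this form (see, e.g., [2, 3]).

Smoothing methods apply Newton's method to a smooth perturbation of (1). Qi, Sun and Zhou [4] developed a scheme in which the smoothing parameter is one of the unknowns. Smoothing functions for second-order cones were studied in [3, 5], and a regularized function for symmetric cones in [6]. An inexact method for $P_0$ nonlinear complementarity problems was given in [7].

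Building on [6, 7], Chi, Wan and Chen [1] proposed an inexact method for (1). Their main result [1, Theorems 14 and 15] asserts global and local quadratic convergence without strict complementarity. Its proof imports strong semismoothness from [6, 9], two matrix results from [3], and local estimates from [10, 11]. Strong semismoothness can also be derived from the spectral factorization [5, 8], but the spectral vectors are discontinuous at $v_1=0$, and these points need separate treatment.

Our proof uses none of those results. Three observations take their place.

- Away from the origin, the only nonsmooth operation in the smoothed square root is the modulus of a complex polynomial. At the origin, the Newton remainder vanishes by homogeneity.
- Nonsingularity of the Jacobian follows by comparing the norms of a sum and a difference.
- One bound on the right-hand side of the Newton equation gives both descent and the quadratic rate.

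Several ingredients are known. The closed form of the square root and the eigenvalues of its derivative go back to [3] (see also [5]). The lower bound on the smoothing parameter comes from [4], and the local Newton argument follows [4, 10, 11]. The descent estimate and the use of a divergent series belong to the theory of inexact Newton methods [12, 13]. The comparison of a sum with a difference is Minty's device [14]. We have not seen the reduction to a single complex modulus elsewhere.

The statement in [1] needs one correction. It allows a parameter $\theta\le(1-4\gamma\mu_0)/2$. When this inequality is strict, we prove both theorems in full, and without their assumption of bounded level sets. At equality, we prove them under their own assumptions whenever the line-search coefficients have a divergent sum, and we give a counterexample whenever the sum converges. Thus our proof covers every choice of parameters for which the theorems are true.

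Section 2 collects the preliminaries. Section 3 treats the smoothing function and shows that the method is well defined. Section 4 proves convergence and ends with the counterexample, on which nothing else depends. Section 5 sums up.

## 2 Some Preliminaries

On $R\times R^{d-1}$, write

$$v\circ h=L_vh=(\langle v,h\rangle,\ v_0h_1+h_0v_1),\qquad v^2=v\circ v,\qquad \mathbf e=(1,0).$$

Choose a unit vector $\omega$ with $v_1=\|v_1\|\omega$. The spectral factorization of $v$ is

$$v=\lambda_+u_++\lambda_-u_-,\qquad \lambda_\pm=v_0\pm\|v_1\|,\qquad u_\pm=\tfrac12(1,\pm\omega).$$

Squares, and square roots on $K^d$, act on the coefficients $\lambda_\pm$. For $d=1$, the components $v_1$ and $\omega$ are absent. On $R^n$ all operations are taken blockwise. The following is read off from the definition of $L_v$.

**Property 1** *If $v=au_++bu_-$, then $L_v$ multiplies $u_+$ by $a$, $u_-$ by $b$, and every vector orthogonal to both by $(a+b)/2$.*

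We need only the part of strong semismoothness [10] that concerns points of differentiability.

**Definition 2** *Let $f$ be defined at $y^*$ and differentiable on an open set $D$. We say that $f$ satisfies (S) at $y^*$ relative to $D$ if, as $y\to y^*$ in $D$,*

$$f'(y)=O(1),\qquad f(y)-f(y^*)-f'(y)(y-y^*)=O(\|y-y^*\|^2). \tag{S}$$

The next rules are standard (see, e.g., [15] for the chain rule). We include their proofs.

**Property 3**

*(i) (S) holds if $f'$ is Lipschitz on a neighborhood of $y^*$.*

*(ii) (S) holds at $0$ if $f$ is positively homogeneous of degree one and $f'$ is bounded on $D$.*

*(iii) If $h$ satisfies (S) at $y^*$ relative to $D$, and $f$ satisfies (S) at $h(y^*)$ relative to an open set containing $h(D)$, then $f(h(\cdot))$ satisfies (S) at $y^*$ relative to $D$.*

**Proof.** Part (i) is Taylor's formula. In (ii), the remainder is zero by Euler's identity $f'(y)y=f(y)$. In (iii), we have $h(y)-h(y^*)=O(\|y-y^*\|)$, so

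$$\begin{aligned}f(h(y))-f(h(y^*))&=f'(h(y))\,(h(y)-h(y^*))+O(\|y-y^*\|^2)\\&=f'(h(y))\,h'(y)(y-y^*)+O(\|y-y^*\|^2).\end{aligned}$$

Both derivatives are bounded. □

Clearly (S) is preserved by sums and can be checked componentwise.

**Definition 4** *([2]) The matrix $F'=[F'_x\ F'_s\ F'_p]$ has the Cartesian mixed $P_0$-property if $F'_p$ has full column rank and, whenever $F'_x\xi+F'_s\zeta+F'_p\pi=0$ with $(\xi,\zeta)\ne0$, some block $j$ satisfies $(\xi_j,\zeta_j)\neq0$ and $\langle\xi_j,\zeta_j\rangle\ge0$.*

## 3 Inexact Smoothing Method

For $y=(t,v)\in R\times R^d$, put

$$w(y)=\sqrt{v^2+t^2\mathbf e}.$$

Fix $\kappa>0$. The regularized Chen-Harker-Kanzow-Smale function has the blocks

$$\phi_j(\mu,x,s)=(1+\mu)(x_j+s_j)-w\big(\kappa\mu,\,(1-\mu)(x_j-s_j)\big). \tag{2}$$

In [1] it is defined with $\kappa=1$ and differentiated with $\kappa=2$. Our proof covers both. For $z=(\mu,x,s,p)$, set

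$$\Phi(z)=\begin{pmatrix}\phi(\mu,x,s)\\F(x,s,p)\end{pmatrix},\qquad G(z)=\begin{pmatrix}e^\mu-1\\ \Phi(z)\end{pmatrix},\qquad \Psi(z)=\|G(z)\|^2 .$$

It is known [3] that $x+s=\sqrt{(x-s)^2}$ if and only if $x,s\in K$ and $\langle x,s\rangle=0$. Hence $G(z)=0$ means that $\mu=0$ and $(x,s,p)$ solves (1). This fact serves only to interpret the results.

**Lemma 5** *The map $w$ is Lipschitz. For $t>0$ it is smooth, with $\|w'_v\|\le1$ and $\|w'_t\|\le1$. It satisfies (S) at every point relative to $\{t>0\}$.*

**Proof.** With $i$ the imaginary unit, we have $w=\rho_+u_++\rho_-u_-$, where $\rho_\pm=|\lambda_\pm+it|$. The function

$$q(y)=(\lambda_++it)(\lambda_-+it)=(v_0+it)^2-\|v_1\|^2$$

is a polynomial in $y$ with no zero in $\{t>0\}$. We have $4w_0^2=(\rho_++\rho_-)^2=2\|y\|^2+2|q|$. The two components of $w^2=v^2+t^2\mathbf e$ give $\|w\|=\|y\|$ and $w_0w_1=v_0v_1$. Hence

$$w_0=\sqrt{\frac{\|y\|^2+|q(y)|}{2}},\qquad w_1=\frac{v_0v_1}{w_0}\qquad(y\ne0). \tag{3}$$

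So $w$ is continuous everywhere and smooth for $t>0$.

For $t>0$, differentiating $w^2=v^2+t^2\mathbf e$ gives $L_ww'_v=L_v$ and $L_ww'_t=t\mathbf e$. By Property 1, $L_w$ and $L_v$ are diagonal in a common orthonormal basis. Since $\rho_\pm\ge\max\{|\lambda_\pm|,t\}$, each eigenvalue of $L_w$ is at least $t$ and at least the absolute value of the corresponding eigenvalue of $L_v$. This proves the two bounds. As $w$ is continuous and even in $t$, it is Lipschitz.

By Property 3(i) and (ii), the modulus satisfies (S) at every point of $\mathbb C=R^2$ relative to $\mathbb C\setminus\{0\}$. Near any $y^*\ne0$, formula (3) expresses $w$ as a smooth function of $(y,|q(y)|)$, so Property 3(iii) gives (S) at $y^*$. At $y^*=0$, Property 3(ii) applies to $w$ itself. □

**Lemma 6**

*(i) $G$ is locally Lipschitz, and continuously differentiable for $\mu>0$. If $F'$ is locally Lipschitz, then $G$ satisfies (S) at every point relative to $\{\mu>0\}$.*

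*(ii) If $\mu>0$ and $F'(x,s,p)$ has the Cartesian mixed $P_0$-property, then $G'(z)$ is nonsingular.*

**Proof.** Part (i) follows from (2), Lemma 5 and Property 3.

For (ii), let $G'(z)(\nu,\xi,\zeta,\pi)=0$. The first row gives $\nu=0$. The rows of $\phi_j$ then give $(1+\mu)(\xi_j+\zeta_j)=(1-\mu)\,w'_v\,(\xi_j-\zeta_j)$, so

$$\|\xi_j+\zeta_j\|\le\frac{|1-\mu|}{1+\mu}\,\|\xi_j-\zeta_j\| .$$

The factor is less than $1$. Thus every block with $(\xi_j,\zeta_j)\ne0$ has

$$4\langle\xi_j,\zeta_j\rangle=\|\xi_j+\zeta_j\|^2-\|\xi_j-\zeta_j\|^2<0.$$

The remaining rows read $F'_x\xi+F'_s\zeta+F'_p\pi=0$. Definition 4 now forces $(\xi,\zeta)=0$, and then $\pi=0$. □

We now recall the method, writing $\Psi_k=\Psi(z_k)$.

**Algorithm 7** *([1, Algorithm 7])*

**Step 0** Take $\delta,\sigma,\gamma\in(0,1)$ and $\mu_0>0$ with $\gamma\mu_0<1/4$. Take $\theta$ and $\{\eta_k\}$ with $0\le\eta_k<\theta\le(1-4\gamma\mu_0)/2$, and put

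$$c_k=1-4\gamma\mu_0-2\eta_k\in(0,1).$$

Start at any $z_0=(\mu_0,x_0,s_0,p_0)$, with $k=0$.

**Step 1** Stop if $\Psi_k=0$.

**Step 2** Find $\Delta z_k$ and a residual $r_k\in R^{2n+l}$ with $\|r_k\|\le\eta_k\min\{1,\Psi_k\}$ such that

$$G(z_k)+G'(z_k)\Delta z_k=b_k:=\begin{pmatrix}\gamma\mu_0e^{\mu_k}\min\{1,\Psi_k\}\\ r_k\end{pmatrix}. \tag{4}$$

**Step 3** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$\Psi(z_k+\alpha\Delta z_k)\le(1-\sigma c_k\alpha)\Psi_k. \tag{5}$$

**Step 4** Put $z_{k+1}=z_k+\alpha_k\Delta z_k$, increase $k$ by one, and return to Step 1.

**Theorem 8** *If $F'$ has the Cartesian mixed $P_0$-property everywhere, then Algorithm 7 generates an infinite sequence, and for all $k$,*

$$\mu_k\ge\gamma\mu_0\min\{1,\Psi_k\}>0. \tag{6}$$

**Proof.** Inequality (6) is clear for $k=0$. Assume it for $k$. Then the method does not stop, and (4) is solvable by Lemma 6(ii).

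Put $g_k=\|G(z_k)\|$. Since $e^{\mu_k}\le1+g_k\le2\max\{1,g_k\}$,

$$\|b_k\|\le(2\gamma\mu_0+\eta_k)\max\{1,g_k\}\min\{1,g_k^2\}\le\tfrac12\min\{g_k,g_k^2\}. \tag{7}$$

Consequently

$$\Psi'(z_k)\Delta z_k=2\langle G(z_k),\,b_k-G(z_k)\rangle\le-\Psi_k. \tag{8}$$

As $\sigma c_k<1$, Step 3 terminates, and $\Psi_{k+1}<\Psi_k$. The first row of (4) gives

$$\mu_k+\Delta\mu_k=(e^{-\mu_k}-1+\mu_k)+\gamma\mu_0\min\{1,\Psi_k\}, \tag{9}$$

where the term in parentheses lies in $[0,\mu_k^2]$. Thus both $\mu_k$ and $\mu_k+\Delta\mu_k$ are at least $\gamma\mu_0\min\{1,\Psi_k\}>0$, and so is their convex combination $\mu_{k+1}$. In particular $\Psi_{k+1}>0$, and (6) holds for $k+1$. □

## 4 Convergence Analysis

The standing assumptions of [1] are the following.

**Assumption 9** *$F'$ has the Cartesian mixed $P_0$-property at every point.*

**Assumption 10** *For all $0<\underline\mu\le\overline\mu$ and $c>0$, the set $\{z:\underline\mu\le\mu\le\overline\mu,\ \|\Phi(z)\|\le c\}$ is bounded.*

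**Remark 11** (i) The level sets displayed in [1] omit the variable $p$. We include it, as does the proof of [1, Lemma 9].

(ii) If $\theta<(1-4\gamma\mu_0)/2$, then $\inf_kc_k>0$, so case (a) below applies and Assumption 10 is not needed.

**Theorem 12** *Let Assumption 9 hold, and suppose that either*

*(a) $\inf_kc_k>0$, or*

*(b) $\sum_kc_k=\infty$ and Assumption 10 holds.*

*Then $G$ vanishes at every accumulation point of $\{z_k\}$.*

**Proof.** Suppose that $\Psi$ has the value $\Psi^*>0$ at some accumulation point. Then $\Psi_k\downarrow\Psi^*$, and summing (5) gives $\sum_kc_k\alpha_k<\infty$. By (6),

$$0<\gamma\mu_0\min\{1,\Psi^*\}\le\mu_k\le e^{\mu_k}-1\le g_0 .$$

In case (a), $\alpha_k\to0$. In case (b), $\liminf\alpha_k=0$, and $\{z_k\}$ is bounded because $\|\Phi(z_k)\|\le g_0$. In either case there is a subsequence along which $\alpha_k\to0$ and $z_k\to\hat z$, with $\hat\mu>0$. Along it, $\Delta z_k$ is bounded by (4), (7) and Lemma 6.

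For large $k$ in this subsequence, the step $\bar\alpha_k=\alpha_k/\delta$ violates (5). Since $\Psi$ is continuously differentiable near $\hat z$, the mean value theorem and (8) give

$$-\sigma\Psi_k<\frac{\Psi(z_k+\bar\alpha_k\Delta z_k)-\Psi_k}{\bar\alpha_k}\le-\Psi_k+o(1).$$

Hence $(1-\sigma)\Psi^*\le0$, a contradiction. □

Let $\partial G(z^*)$ denote Clarke's generalized Jacobian, the convex hull of all limits of $G'(z)$ as $z\to z^*$ through points of differentiability.

**Theorem 13** *Let Assumption 9 hold and let $F'$ be locally Lipschitz. Let $z^*$ be an accumulation point of $\{z_k\}$ with $G(z^*)=0$, which is automatic under (a) or (b) of Theorem 12. If every matrix in $\partial G(z^*)$ is nonsingular, then $z_k\to z^*$ and*

$$\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^2),\qquad \mu_{k+1}=O(\mu_k^2).$$

**Proof.** Let $z\to z^*$ with $\mu>0$. By Lemma 6(i), $G'(z)$ is bounded and

$$G(z)=G'(z)(z-z^*)+O(\|z-z^*\|^2). \tag{10}$$

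Every limit of $G'(z)$ is nonsingular, so $G'(z)^{-1}$ is bounded as well. Hence, for some constant $C$ and all such $z$ near $z^*$,

$$C^{-1}\|z-z^*\|\le\|G(z)\|\le C\|z-z^*\|. \tag{11}$$

Suppose that $\varepsilon_k=\|z_k-z^*\|$ is small. By (7) and (11), $b_k=O(\varepsilon_k^2)$. So (4) and (10) give

$$z_k+\Delta z_k-z^*=G'(z_k)^{-1}\big[b_k-G(z_k)+G'(z_k)(z_k-z^*)\big]=O(\varepsilon_k^2). \tag{12}$$

Since $\mu_k+\Delta\mu_k>0$ by (9), we may apply (11) at both $z_k$ and $z_k+\Delta z_k$ to get

$$\Psi(z_k+\Delta z_k)=O(\Psi_k^2). \tag{13}$$

The constants do not depend on $k$. Thus, once $\varepsilon_k$ is below a fixed threshold, we have $\Psi(z_k+\Delta z_k)\le(1-\sigma)\Psi_k$, so that $\alpha_k=1$, and also $\varepsilon_{k+1}\le\varepsilon_k/2$. Some $\varepsilon_k$ is below this threshold, and hence so are all later ones. Therefore $z_k\to z^*$, at the quadratic rate (12).

Finally, for large $k$, (9) at index $k-1$ gives $\gamma\mu_0\Psi_{k-1}\le\mu_k$. By (9) at index $k$ and (13),

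$$\mu_{k+1}\le\mu_k^2+\gamma\mu_0\Psi_k=\mu_k^2+O(\Psi_{k-1}^2)=O(\mu_k^2).\qquad\square$$

This completes the convergence proof. The only parameters not covered are those with $\sum_kc_k<\infty$, such as $\theta=(1-4\gamma\mu_0)/2$ and $\eta_k=(1-2^{-k})\theta$. The proof of [1, Theorem 14] infers from (5) that the step lengths tend to zero, which does not follow for these parameters. In fact, both Theorems 14 and 15 of [1] then fail.

**Proposition 14** *Fix any parameters in Step 0 with $\sum_kc_k<\infty$. There is a map $F$ satisfying Assumptions 9 and 10, with $F'$ locally Lipschitz, for which a run of Algorithm 7 has two accumulation points. Neither is a zero of $G$, and at each of them $\partial G$ consists of one nonsingular matrix.*

**Proof.** Take $n=l=1$ and $F(x,s,p)=(x-s,f(p))$. We will choose $f$ so that $f'$ is positive and locally Lipschitz and $|f(p)|\to\infty$ as $|p|\to\infty$. Assumption 9 is then immediate. Assumption 10 holds because bounds on $\mu$ and $\Phi$ bound $p$ and $x-s$, and then $x+s$. We construct iterates with $r_k=0$, $\alpha_k=1$ and $\Psi_k\ge1$, and check at the end that they form a run.

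(i) Start at $x_0=s_0=0$. The iterates $(\mu_k,x_k,s_k)$ do not depend on $f$, and $x_k=s_k$. By (9), $\mu_k$ converges monotonically to $-\ln(1-\gamma\mu_0)>0$, so $\sum_k|\Delta\mu_k|<\infty$. On $x=s$ we have $\phi=2(1+\mu)x-\kappa\mu$, and (4) yields

$$2(1+\mu_k)x_{k+1}=\kappa\mu_{k+1}-2x_k\Delta\mu_k,\qquad \phi(\mu_{k+1},x_{k+1},s_{k+1})=2\Delta\mu_k\Delta x_k .$$

The first identity shows that $x_k$ is bounded, and then that it converges. The second shows that the values of $\phi$ are absolutely summable. Hence $E_k=(e^{\mu_k}-1)^2+\phi(\mu_k,x_k,s_k)^2$ satisfies $\sum_k|E_{k+1}-E_k|<\infty$.

(ii) Put

$$\tau_k=\sum_{j\ge k}2^{k-j}\Big(\frac{2c_j}{1-\sigma}+|E_{j+1}-E_j|\Big),\qquad a_k=\exp\sum_{j\ge k}\tau_j .$$

The $\tau_k$ are positive and summable, $\tau_{k+1}\le2\tau_k$, and $a_k\downarrow1$. Define $N$ on $[1,\infty)$ by $N(1)=1$, by linear interpolation of the values $N(a_k)=a_{k+1}$, and by $N=a_1$ beyond $a_0$. Then $1\le N(p)\le p$. Moreover $N$ is Lipschitz, since its slope on $[a_{k+1},a_k]$ is $(1-e^{-\tau_{k+1}})/(e^{\tau_k}-1)\le2$.

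With $M=(1+\sup_kE_k)^{1/2}$, let $f$ be the odd function with

$$f(p)=\frac M4(5p-p^3)\quad(0\le p\le1),\qquad f(p)=M\exp\int_1^p\frac{du}{u+N(u)}\quad(p\ge1).$$

Both pieces have value $M$ and derivative $M/2$ at $1$, so $f'$ is positive and locally Lipschitz. For $p\ge1$ we have $f'/f\ge1/(2p)$, so $f(p)^2/p$ is nondecreasing. Hence $f(p)\to\infty$ and $f(a_k)^2\ge e^{\tau_k}f(a_{k+1})^2$.

(iii) For $p\ge1$, we have $p-f(p)/f'(p)=-N(p)$. So $p_0=a_0$ gives $p_k=(-1)^ka_k$. Then $\Psi_k=E_k+f(a_k)^2$ lies in $[1,2f(a_k)^2]$, and

$$\Psi_k-\Psi_{k+1}\ge\tau_kf(a_{k+1})^2-|E_{k+1}-E_k|\ge\frac{c_k}{1-\sigma}\Psi_{k+1}\ge\frac{\sigma c_k}{1-\sigma c_k}\Psi_{k+1}.$$

This is (5) with $\alpha=1$, so the iterates do form a run. Its two accumulation points have $p=\pm1$ and $\mu>0$. Thus $G\ne0$ at both, and Lemma 6 gives the assertion about $\partial G$. □

## 5 Conclusion

The convergence of the method of [1] follows by elementary calculus from formula (3), the derivative bounds of Lemma 5, and inequality (7). Under the Cartesian mixed $P_0$-property, we have proved the following.

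- The method is well defined from every starting point.
- Its accumulation points solve the SOCCP if $\inf_kc_k>0$, with no assumption on level sets.
- With bounded level sets, this conclusion holds for all problems exactly when $\sum_kc_k=\infty$.
- If an accumulation point is a zero of $G$ at which all generalized Jacobians are nonsingular, and $F'$ is locally Lipschitz, then the iterates and the smoothing parameter converge quadratically. Strict complementarity is not required.
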